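# A SHORT CONVERGENCE PROOF, UNDER CORRECTED HYPOTHESES, FOR AN INERTIAL METHOD FOR EQUILIBRIUM PROBLEMS AND NONEXPANSIVE SEMIGROUPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bnouhachem stated a strong convergence theorem for an inertial method that seeks a common solution of a generalized mixed equilibrium problem and the fixed point problem of a nonexpansive semigroup. We give a short, direct proof of its conclusion when the viscosity weights $\alpha_n$, step sizes $r_n$ and averaging times $t_n$ satisfy $\alpha_n=o(r_n^2)$ and $\alpha_n=o(t_n^2)$. These conditions are weaker than the properties $\inf r_n>0$ and $t_n\to\infty$, which the original proof uses but its hypotheses do not imply. Two examples show that neither condition can be omitted, so the theorem is false as printed. The step size condition is automatic if the operator is Lipschitz on bounded sets. For nonincreasing weights, a small change in the step size rule secures it for every monotone, uniformly continuous operator.

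**Keywords.** Generalized mixed equilibrium problem, Nonexpansive semigroup, Viscosity method, Strong convergence, Self-adaptive step size.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$. Given $G,\phi:C\times C\to\mathbb R$ and $B:H\to H$, put

$$\Psi(x,y):=G(x,y)+\phi(y,x)-\phi(x,x)+\langle Bx,y-x\rangle .$$

The generalized mixed equilibrium problem asks for $x\in C$ with

$$\Psi(x,y)\ge0,\qquad\forall y\in C. \tag{1.1}$$

We write $GMEP(G,\phi,B)$ for its solution set. The choice $G=\phi=0$ gives a variational inequality, and the choice $\phi=0$, $B=0$ gives the equilibrium problem of Blum and Oettli [5].

A nonexpansive semigroup on $H$ is a family $\Gamma_a=\{T(s):s\ge0\}$ of nonexpansive maps such that $T(0)=I$, $T(s+t)=T(s)T(t)$, and each orbit $s\mapsto T(s)x$ is continuous. Its common fixed points form the set $\operatorname{Fix}(\Gamma_a)$. The goal is to approximate a point of

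$$\Omega:=\operatorname{Fix}(\Gamma_a)\cap GMEP(G,\phi,B).$$

Farid [8] and Husain and Asad [9] treated related problems with $B$ Lipschitz continuous. To allow a uniformly continuous $B$, Bnouhachem [6] proposed Algorithm 3.1 below. It combines inertia and semigroup averages with Tseng's step [18], Moudafi's viscosity term [12] and step sizes of the type used by Liu and Yang [10]. Theorem 4.1 of [6] asserts that the iterates converge strongly to the point $q=P_\Omega f(q)$, where $f$ is the contraction in the algorithm.

That statement needs a correction, because its proof uses two properties that do not follow from the hypotheses.

- The step sizes must satisfy $\inf r_n>0$. This is claimed in [6, Lemma 3.2], but the number $M$ in the proof of that lemma depends on $n$.
- The averaging times must satisfy $t_n\to\infty$ for the ergodic lemma to yield [6, (4.15)]. Only $t_n>0$ is assumed.

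Examples 5.1 and 5.2 satisfy all the printed hypotheses and violate the conclusion. We therefore prove the theorem under the added condition

$$\frac{\alpha_n}{r_n^2}\to0\qquad\text{and}\qquad\frac{\alpha_n}{t_n^2}\to0. \tag{1.2}$$

Since $\alpha_n\to0$, this covers every case in which the two properties above hold. It also allows constant $t_n$, which is the choice made in the experiment of [6].

The usual proofs for such methods rest on a lemma about real sequences, such as that of Maingé [11] or of Saejung and Yotkaew [14]. The proof in [6] derives one estimate to make the residuals vanish and a second one to apply the lemma of [14], and it treats the semigroup by a nonlinear ergodic lemma. Another approach is the theory of strongly quasinonexpansive sequences [1, 2], where the main work is done inside a general convergence theorem.

Our proof uses a single energy inequality, with no lemma on real sequences and no ergodic lemma. Two observations make this possible. First, averaging over the semigroup *after* expanding the square produces the mean square displacement, which controls each $\|T(h)v-v\|$ by the triangle inequality. Second, it suffices to examine the steps at which the energy fails to drop by $\varepsilon\alpha_n$. At those steps the same inequality makes both the residuals and the distance to $q$ small.

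These ideas have precedents. Selecting the steps at which descent fails is the idea of [11, 14]. A threshold proportional to the weight is familiar from subgradient methods [15], and [3, Lemma 3.1] is a related device for Halpern's method. Suzuki [17] used semigroup averages over a fixed interval in an implicit scheme. Wang, Liu and Yang [20] study the self-adaptive Tseng method for uniformly continuous operators, without a viscosity term or a semigroup.

## 2. Preliminaries

We keep the assumptions of [6] on the bifunctions.

**Assumption 2.1.** *The bifunctions $G$ and $\phi$ are weakly continuous, and for all $x,y\in C$:*

1. *$G(x,x)=0$ and $G(x,y)+G(y,x)\le0$;*
2. *$G(x,\cdot)$ and $\phi(\cdot,x)$ are convex;*
3. *$\phi(x,y)+\phi(y,x)\le\phi(x,x)+\phi(y,y)$.*

*The operator $B$ is monotone and uniformly continuous on $H$.*

It follows that $\Psi$ is norm continuous, $\Psi(x,x)=0$, and $\Psi(x,y)+\Psi(y,x)\le0$. Moreover, $\Psi(x,\cdot)$ is convex, and hence weakly lower semicontinuous.

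Under Assumption 2.1, for each $x\in H$ and $r>0$ there is exactly one $z=S_r(x)\in C$ with

$$G(z,y)+\phi(y,z)-\phi(z,z)+\tfrac1r\langle y-z,z-x\rangle\ge0,\qquad\forall y\in C; \tag{2.1}$$

see [5, 7]. This result serves only to make the algorithm well defined.

We use two textbook facts about a nonexpansive map $T:H\to H$ [4]. Its fixed point set is closed and convex, and

$$u_n\rightharpoonup p,\quad Tu_n-u_n\to0\quad\Longrightarrow\quad Tp=p. \tag{2.2}$$

Indeed, in (2.2) we have $\|p-Tp\|^2=\|u_n-Tp\|^2-\|u_n-p\|^2+o(1)\le o(1)$.

The first lemma is Minty's classical argument, in the form used in [5].

**Lemma 2.2.** *A point $p\in C$ solves (1.1) if and only if $\Psi(y,p)\le0$ for all $y\in C$. In particular, $\Omega$ is closed and convex.*

*Proof.* Necessity follows from $\Psi(y,p)\le-\Psi(p,y)$. Conversely, for $y\in C$ and $t\in(0,1)$, the point $y_t=ty+(1-t)p$ satisfies

$$0=\Psi(y_t,y_t)\le t\Psi(y_t,y)+(1-t)\Psi(y_t,p)\le t\Psi(y_t,y).$$

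Divide by $t$ and let $t\to0$. □

**Lemma 2.3.** *For $v\in H$ and $h,t>0$,*

$$\|T(h)v-v\|\le3\Big(1+\frac ht\Big)\Big(\frac1t\int_0^t\|T(s)v-v\|^2ds\Big)^{1/2}.$$

*Proof.* Put $d(s)=\|T(s)v-v\|$. Since $\|T(u)v-T(s)v\|\le d(|u-s|)$, we have $d(u)\le d(s)+d(|u-s|)$. For $u\in[0,t]$, averaging over $s\in[0,t]$ gives $d(u)\le\frac3t\int_0^td(s)\,ds$. The same triangle inequality gives $d(h)\le m\,d(h/m)$ for every integer $m\ge1$. Take $m=\lceil h/t\rceil$ and apply the Cauchy–Schwarz inequality. □

The last lemma is well known; compare [19].

**Lemma 2.4.** *For each $\varepsilon>0$ there is $L_\varepsilon>0$ such that $\|Bx-By\|\le\max\{\varepsilon,L_\varepsilon\|x-y\|\}$ for all $x,y\in H$.*

*Proof.* Choose $\eta>0$ so that $\|x-y\|\le\eta$ implies $\|Bx-By\|\le\varepsilon$. A longer segment $[x,y]$ splits into at most $2\|x-y\|/\eta$ pieces of length at most $\eta$. So $L_\varepsilon=2\varepsilon/\eta$ works. □

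## 3. Main Result

Suppose that Assumption 2.1 holds and that $\Omega\ne\emptyset$. Let $A,D:H\to H$ be nonexpansive, and let $f:H\to H$ be a contraction with constant $k\in[0,1)$. The contraction $P_\Omega f$ has a unique fixed point $q$, which satisfies

$$\langle f(q)-q,p-q\rangle\le0,\qquad\forall p\in\Omega. \tag{3.1}$$

As in [6], the parameters are nonnegative sequences such that:

- (a) $\alpha_n+\beta_n+\delta_n=1$ and $\liminf\beta_n\delta_n>0$;
- (b) $\epsilon_n,\xi_n>0$, $\epsilon_n=o(\alpha_n)$ and $\xi_n=o(\alpha_n)$;
- (c) $0<t_n<\infty$;
- (d) $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
- (e) $\sum\tau_n<\infty$ and $\rho_n\to0$.

The weak lower semicontinuity of $\|B(\cdot)\|$ assumed in [6] will not be needed.

**Algorithm 3.1** ([6]). Fix $\chi\in(0,1)$, $r_1,\theta,\varpi>0$ and $x_0,x_1\in H$. A quotient with zero denominator is read as $+\infty$. For $n\ge1$:

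*Step 1.* Put $\theta_n=\min\{\theta,\epsilon_n/\|x_n-x_{n-1}\|\}$ and $\varpi_n=\min\{\varpi,\xi_n/\|x_n-x_{n-1}\|\}$.

*Step 2.* Put $a_n=x_n+\theta_n(Ax_n-Ax_{n-1})$ and $b_n=x_n+\varpi_n(Dx_n-Dx_{n-1})$.

*Step 3.* Put $z_n=S_{r_n}(a_n-r_nBa_n)$ and $v_n=z_n-r_n(Bz_n-Ba_n)$.

*Step 4.* With $w_n=\frac1{t_n}\int_0^{t_n}T(s)v_n\,ds$, put

$$x_{n+1}=\alpha_nf(b_n)+\beta_nv_n+\delta_nw_n,$$

$$r_{n+1}=\min\Big\{\frac{(\chi+\rho_n)\|a_n-z_n\|}{\|Ba_n-Bz_n\|},\ r_n+\tau_n\Big\}. \tag{3.2}$$

**Remark 3.2.** Steps 1 and 2 enter the analysis only through the bounds $\|a_n-x_n\|\le\epsilon_n$ and $\|b_n-x_n\|\le\xi_n$. In [6] the algorithm stops if $z_n=a_n$. We let it continue, which includes every infinite run of the original.

The next lemma is Tseng's estimate [18], derived as in [16], with a summable error that accounts for the changing step size.

**Lemma 3.3.** *The sequence $\{r_n\}$ converges, the numbers $e_n:=|r_n^2-r_{n+1}^2|$ are summable, and*

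$$r_n\Psi(y,z_n)\le\langle a_n-v_n,z_n-y\rangle,\qquad\forall y\in C. \tag{3.3}$$

*For all large $n$,*

$$\|v_n-q\|^2\le\|a_n-q\|^2-(1-\chi)\|a_n-z_n\|^2+e_n. \tag{3.4}$$

*Proof.* From $0<r_{n+1}\le r_n+\tau_n$ we get $|r_n-r_{n+1}|\le r_n-r_{n+1}+2\tau_n$. Hence $\sum|r_n-r_{n+1}|<\infty$, which gives the first two claims.

Since $z_n-a_n+r_nBa_n=v_n-a_n+r_nBz_n$, inequality (2.1) reads

$$r_n\Psi(z_n,y)+\langle a_n-v_n,z_n-y\rangle\ge0.$$

As $\Psi(y,z_n)\le-\Psi(z_n,y)$, this proves (3.3). Taking $y=q$ in (3.3) gives

$$0\le2\langle a_n-v_n,z_n-q\rangle=\|a_n-q\|^2-\|v_n-q\|^2-\|a_n-z_n\|^2+\|v_n-z_n\|^2 .$$

Finally, (3.2) and Lemma 2.4 with $\varepsilon=1$ give

$$\|v_n-z_n\|^2\le(r_{n+1}^2+e_n)\|Ba_n-Bz_n\|^2\le\big((\chi+\rho_n)^2+L_1^2e_n\big)\|a_n-z_n\|^2+e_n. \tag{3.5}$$

The coefficient on the right tends to $\chi^2<\chi$, and (3.4) follows. □

**Lemma 3.4.** *The sequences $\{x_n\},\{a_n\},\{b_n\},\{z_n\},\{v_n\}$ are bounded.*

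*Proof.* Put $M_n=\max\{\|x_n-q\|,\ (2+\|f(q)-q\|)/(1-k)\}$, so that $M_n\ge2$. For large $n$, (3.4) and (b) give

$$\|w_n-q\|\le\|v_n-q\|\le\sqrt{(M_n+\epsilon_n)^2+e_n}\le M_n+\alpha_n+e_n,$$

$$\|f(b_n)-q\|\le kM_n+1+\|f(q)-q\|\le M_n-1.$$

Thus $\|x_{n+1}-q\|\le M_n+e_n$, and so $M_{n+1}\le M_n+e_n$. Hence $\{x_n\}$ is bounded. Remark 3.2 and (3.4) bound the other sequences. □

## 4. Convergence Analysis

**Theorem 4.1.** *Under the assumptions of Section 3, let $\{x_n\}$ be generated by Algorithm 3.1. If (1.2) holds, then $x_n$ converges strongly to $q=P_\Omega f(q)$.*

*Proof.* **The energy inequality.** Put

$$E_n=\frac1{t_n}\int_0^{t_n}\|T(s)v_n-v_n\|^2ds,\qquad g_n=\langle f(b_n)-v_n,x_{n+1}-q\rangle,\qquad V_n=\|x_n-q\|^2+\sum_{j\ge n}e_j .$$

By Lemma 3.4, $\{g_n\}$ is bounded. Since $\|T(s)v_n-q\|\le\|v_n-q\|$, expanding the square gives

$$\|(1-\delta_n)v_n+\delta_nT(s)v_n-q\|^2\le\|v_n-q\|^2-\delta_n(1-\delta_n)\|T(s)v_n-v_n\|^2 .$$

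The vector on the left has mean $x_{n+1}-q-\alpha_n(f(b_n)-v_n)$ over $s\in[0,t_n]$. The squared norm of this mean is at least $\|x_{n+1}-q\|^2-2\alpha_ng_n$. By Jensen's inequality and $1-\delta_n\ge\beta_n$,

$$\|x_{n+1}-q\|^2-2\alpha_ng_n\le\|v_n-q\|^2-\beta_n\delta_nE_n .$$

Insert (3.4) and $\|a_n-q\|^2=\|x_n-q\|^2+o(\alpha_n)$. By (a), there is $c>0$ such that, for large $n$,

$$V_{n+1}-V_n+c\big(\|a_n-z_n\|^2+E_n\big)\le2\alpha_ng_n+o(\alpha_n). \tag{4.1}$$

**The steps with little descent.** Fix $\varepsilon>0$ and let

$$J=\{n:V_{n+1}>V_n-\varepsilon\alpha_n\}.$$

This set is infinite, because $V_n\ge0$ and $\sum\alpha_n=\infty$. From here through (4.3), all limits are taken along $J$. By (4.1),

$$0\le\frac c{\alpha_n}\big(\|a_n-z_n\|^2+E_n\big)\le\varepsilon+2g_n+o(1). \tag{4.2}$$

So $\|a_n-z_n\|$ and $\sqrt{E_n}$ are $O(\sqrt{\alpha_n})$. Condition (1.2), the uniform continuity of $B$ and Lemma 2.3 now give

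$$\frac{\|a_n-v_n\|}{r_n}\le\frac{\|a_n-z_n\|}{r_n}+\|Ba_n-Bz_n\|\to0,\qquad \|T(h)v_n-v_n\|\to0\quad(h>0).$$

Since $\{r_n\}$ is bounded and $\|w_n-v_n\|\le\sqrt{E_n}$, the points $a_n,b_n,z_n,v_n,x_{n+1}$ are all within $o(1)$ of each other.

Let $p$ be a weak cluster point of $\{x_{n+1}\}_{n\in J}$. Then $p\in C$, since $z_n\in C$. By (3.3) and weak lower semicontinuity, $\Psi(y,p)\le0$ for all $y\in C$. By (2.2), $p\in\operatorname{Fix}(\Gamma_a)$. Hence $p\in\Omega$ by Lemma 2.2.

Boundedness and (3.1) therefore give $\limsup\langle f(q)-q,x_{n+1}-q\rangle\le0$. As $f$ is a $k$-contraction,

$$g_n=\langle f(x_{n+1})-x_{n+1},x_{n+1}-q\rangle+o(1)\le-(1-k)\|x_{n+1}-q\|^2+o(1).$$

Substituting this into (4.2), we obtain

$$\limsup_{n\in J}V_{n+1}\le\frac{\varepsilon}{2(1-k)}. \tag{4.3}$$

**The remaining steps.** At every step outside $J$, the energy decreases. Thus $V_{n+1}\le V_{m+1}$, where $m$ is the largest element of $J$ not exceeding $n$. Since $J$ is infinite, $m\to\infty$ with $n$, so the bound (4.3) holds for the whole sequence. As $\varepsilon$ is arbitrary, $V_n\to0$, and hence $x_n\to q$. □

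**Remark 4.2.** Condition (1.2) holds whenever $\inf r_n>0$ and $\inf t_n>0$. If $B$ is Lipschitz on bounded sets, then $\inf r_n>0$ automatically. Indeed, Lemma 3.4 does not use (1.2), and (3.2) gives $r_n\ge\min\{r_1,\chi/L\}$, where $L>0$ is a Lipschitz constant on a ball containing all $a_n$ and $z_n$.

## 5. Examples

We now show that neither half of (1.2) can be deleted. In both examples,

$$H=\mathbb R,\qquad G=\phi=0,\qquad A=D=0,\qquad\beta_n=\delta_n=\tfrac12(1-\alpha_n),\qquad\epsilon_n=\xi_n=\alpha_n^2 .$$

Thus $a_n=b_n=x_n$ and $S_r=P_C$. The parameters $\chi,r_1,\tau_n,\rho_n$ may take any admissible values. All hypotheses of [6, Theorem 4.1] hold, and its stopping test is never met.

**Example 5.1** (short averaging times). Take $C=[-1,1]$, $B=0$, $f\equiv2$, $T(s)x=e^{-s}x$, $\alpha_n=t_n=1/(n+1)$ and $x_1=2$. Then $\Omega=\{0\}$ and $r_n\ge r_1$. If $x_n>1$, then $z_n=v_n=1$ and $w_n=(1-e^{-t_n})/t_n\ge1-t_n$. Therefore

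$$x_{n+1}\ge1+\alpha_n-\delta_nt_n>1.$$

So $x_n>1$ for all $n\ge1$, and $x_n\not\to0$.

**Example 5.2** (vanishing step sizes). Take $C=\mathbb R$, $Bx=\operatorname{sgn}(x)\sqrt{|x|}$, $f\equiv1$, $T(s)=I$, $t_n=n$ and $x_1=1$. Then $B$ is monotone and uniformly continuous, $\Omega=\{0\}$, and

$$z_n=x_n-r_nBx_n,\qquad v_n=x_n-r_nBz_n,\qquad x_{n+1}=\alpha_n+(1-\alpha_n)v_n .$$

If $x_n>0$, then $z_n<x_n$, and so $v_n>z_n$. If in addition $z_n\le0$, then $v_n\ge x_n$. Thus $v_n>0$ whatever the sign of $z_n$, and by induction $x_n>0$ for all $n\ge1$.

*For every sequence $\{\alpha_n\}$ satisfying* (d), *we have $r_n\to0$.* Otherwise $\lim r_n>0$, and Theorem 4.1 gives $x_n\to0$, hence $z_n\to0$. But then (3.2) yields

$$r_{n+1}\le(\chi+\rho_n)\big(\sqrt{x_n}+\sqrt{|z_n|}\big)\to0,$$

a contradiction. This already disproves [6, Lemma 3.2].

Now choose the weights in consecutive stages $j=2,3,\dots$, each with two parts.

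1. Use $\alpha_n=1/(n+1)$ until reaching an index $m\ge j$ with $r_m+\sum_{i\ge m}\tau_i\le1/(4j)$. Such an index is reached, since continuing with these weights forever would satisfy (d) and force $r_n\to0$. Whatever the later weights are, $r_n\le1/(4j)$ for all $n\ge m$.
2. From $n=m$ on, use $\alpha_n=1/j$ until $x_{n+1}>1/2$.

The second part also ends. Indeed, while $x_n\le1/2$ we have $v_n\ge z_n\ge x_n-r_n$, and so

$$x_{n+1}\ge x_n+\alpha_n(1-x_n)-r_n\ge x_n+\frac1{4j}.$$

The resulting weights satisfy $1/(n+1)\le\alpha_n\le1/2$ and $\alpha_n\to0$, so (d) holds. Yet $x_n>1/2$ infinitely often. Thus [6, Theorem 4.1] fails even when $t_n\to\infty$.

This failure can be prevented without a line search. The rule below tolerates small violations of the Lipschitz estimate, in the spirit of Nesterov's universal methods [13].

**Proposition 5.3.** *Under the assumptions of Section 3, suppose that $\{\alpha_n\}$ is nonincreasing and $\alpha_n/t_n^2\to0$. Write $d_n=\|a_n-z_n\|$ and $\Delta_n=\|Ba_n-Bz_n\|$, and replace (3.2) by*

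$$r_{n+1}=\min\Big\{\max\Big\{\frac{(\chi+\rho_n)d_n}{\Delta_n},\sqrt{\frac{\alpha_n}{\Delta_n}}\Big\},\ r_n+\tau_n\Big\}.$$

*Then $\alpha_n/r_n^2\to0$, and $x_n$ converges strongly to $q$.*

*Proof.* Fix $\varepsilon>0$. By Lemma 2.4, either $\Delta_n\le\varepsilon$ or $\Delta_n\le L_\varepsilon d_n$. Since $\{\alpha_n\}$ is nonincreasing, induction gives

$$r_n\ge\min\{r_1,\ \chi/L_\varepsilon,\ \sqrt{\alpha_n/\varepsilon}\}.$$

Moreover, $r_{n+1}^2\Delta_n^2\le(\chi+\rho_n)^2d_n^2+\eta_n$, where

$$\eta_n:=\max\{0,\alpha_n\Delta_n-\chi^2d_n^2\}\le\varepsilon\alpha_n+\frac{L_\varepsilon^2\alpha_n^2}{4\chi^2}.$$

As $\varepsilon$ is arbitrary, $\alpha_n/r_n^2\to0$ and $\eta_n=o(\alpha_n)$.

We still have $0<r_{n+1}\le r_n+\tau_n$, so Lemma 3.3 holds with $\eta_n$ added to the right sides of (3.4) and (3.5). The bound $\|v_n-q\|\le M_n+\alpha_n+e_n$ in Lemma 3.4 remains valid, because $\epsilon_n+\eta_n\le\alpha_n$ for large $n$. In (4.1), $\eta_n$ is absorbed by $o(\alpha_n)$. The rest of the proof of Theorem 4.1 is unchanged. □

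## 6. Conclusions

Under (1.2), strong convergence of Algorithm 3.1 follows from the single inequality (4.1), read at the steps where the energy fails to drop by $\varepsilon\alpha_n$. This includes every case covered by the argument of [6], as well as constant averaging times. Without an added condition, the statement in [6] is false. For nonincreasing weights with $\alpha_n=o(t_n^2)$, the modified rule of Proposition 5.3 gives the intended conclusion for all monotone, uniformly continuous operators.
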